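# Inactivity at Finite Width: An Exact Comparison Theorem for Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a feature vanishes on a whole input set depends on the joint law of its values, and at finite width that law is not Gaussian. We prove an exact comparison for it: every ReLU or leaky-ReLU network with sign-symmetric random weights dominates a random affine function in the supermodular order. Width, depth and connectivity are arbitrary, and the weights need neither independence nor moments. For bias-free Gaussian stacks, an additional layer can therefore only increase the expected fraction of silent features, on any input set. In the depth limit of a residual network with any fixed state width at least two, this fraction increases strictly with the residual scale and tends to one half. Each admissible target thus determines a unique scale, for finite data sets and for input domains of dimension below the width. The comparison also gives finite-width theorems on class imbalance and adversarial robustness. Finally, it gives a polynomial-time approximation scheme for learning random ReLU classifiers whose running time is independent of width and depth.

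## 1 Introduction

A ReLU feature is *silent* on an input set if its preactivation is nonpositive throughout that set. Silence depends on all inputs at once. Anonymous (2027) shows that even the complete pairwise feature laws do not determine its probability.

That work asks which residual scale produces a prescribed silent fraction. Its answer for several inputs sends the width to infinity and applies Slepian's inequality to the resulting Gaussian noise. This requires a fixed number of inputs with a positive-definite Gram matrix. At fixed width, it obtains an inverse for a single input only. The obstacle is general: the kernel of a finite network does not determine its joint law, so Gaussian comparison is unavailable.

We give a comparison that acts on the finite network itself. Negating the incoming and outgoing weights of one neuron produces a second, equally likely network. When the later neurons are linear, these two networks are the pointwise maximum and minimum of the two networks in which that neuron is also linear. A random ReLU therefore sorts a pair of functions. Sorting preserves the values at each input and makes different inputs agree more often.

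Our contributions are:

- An exact comparison between any sign-symmetric ReLU network and a random affine function, for every submodular functional of the whole network function (Theorem 3.1).
- Monotonicity of expected silence in depth, at every width and on every input set. Among continuous activations, exactly the positively homogeneous ones have this property (Theorem 4.1; Corollary 4.2).
- A unique residual-scale inverse for joint inactivity in the depth limit at fixed width, including linearly dependent and infinite input sets (Theorem 5.1).
- Width- and depth-independent guarantees on label entropy, robustness and learnability (Corollaries 6.1–6.3).

## 2 Model

**Residual architecture.** We use the network of Anonymous (2027) with a Gaussian embedding. For $y\in\mathbb R^d$,

$$x_0=Ey,\qquad x_{k+1}=x_k+\sigma B_k\phi(A_kx_k),\qquad 0\le k<L. \tag{1}$$

The matrices $E\in\mathbb R^{n\times d}$, $A_k\in\mathbb R^{m\times n}$ and $B_k\in\mathbb R^{n\times m}$ have independent centered Gaussian entries of variances $1/d$, $1/n$ and $1/m$. The features are $\mathrm{ReLU}(x_L)$. Their silent fraction on $Y\subset\mathbb R^d$ is

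$$\widehat d_Y=\frac1n\sum_{i=1}^n\mathbf 1\{x_{L,i}(y)\le0\text{ for all }y\in Y\}. \tag{2}$$

**General networks.** A *two-slope activation* equals $\alpha z$ for $z\ge0$ and $\beta z$ for $z<0$. Examples are ReLU, leaky ReLU and the absolute value. A *network* has $M$ ordered neurons with fixed two-slope activations $\phi_j$:

$$z_j(y)=w_j\cdot y+b_j+\sum_{i<j}W_{ji}\,\phi_i(z_i(y)),\quad 1\le j\le M+1,\qquad f=z_{M+1}. \tag{3}$$

Any acyclic connectivity is allowed. The *label* of $y$ is $+1$ if $f(y)>0$ and $-1$ otherwise.

**Weight symmetry.** For $j\le M$, let $T_j$ negate all weights entering or leaving neuron $j$, including $b_j$. A random network is:

- *symmetric* if its weight law is invariant under every $T_j$;
- *isotropic* if that law is invariant under applying one orthogonal matrix to all the $w_j$;
- *bias-free* if every $b_j$ is zero.

Independent weights with symmetric laws give a symmetric network, whatever their scales or tails. Each coordinate of $x_L$ in (1) is also symmetric: $T_j$ negates one row of $A_k$ and the matching column of $B_k$. This remains true if $E$ is replaced by a fixed matrix. Weight sharing generally breaks the symmetry.

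**The linear model.** Replace each $\phi_j$ by $z\mapsto s_jz$, where $s_j$ is one of its two slopes, chosen by an independent fair coin. Keep all the weights. The output is a random affine function $\ell(y)=w\cdot y+b$, which we call the *linear model* of $f$.

**Costs.** Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. A *cost* is a Borel function $c:C(\mathbb R^d)\to[0,\infty]$ that is submodular:

$$c(p\vee q)+c(p\wedge q)\le c(p)+c(q). \tag{4}$$

A *label cost* is a bounded cost that depends only on the set $\{p>0\}$ and vanishes when that set is empty.

| Cost $c(p)$ | What it measures |
|---|---|
| $\mathbf 1\{p>0\text{ somewhere on }Y\}$ | The feature is not silent |
| $\mathbf 1\{\min_Yp\le0<\max_Yp\}$, $Y$ compact | The label changes on $Y$ |
| $\mathsf h(\mu\{p>0\})$, $\mathsf h$ the binary entropy | Class balance under an input law $\mu$ |
| $(p(y)-p(y'))^2$ | Sensitivity to the input |

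Table 1: Examples of costs, verified in Appendix A.1. The first three are label costs.

## 3 Comparing a network with its linear model

**Theorem 3.1.** *Let $f$ be a symmetric network with linear model $\ell$. For every cost $c$,*

$$\mathbb E\,c(f)\le\mathbb E\,c(\ell). \tag{5}$$

*In particular, $f(y)$ and $\ell(y)$ have the same law for each $y$, and for every input set $Y$ and thresholds $t:Y\to\mathbb R$,*

$$\mathbb P\big(f\le t\text{ on }Y\big)\ \ge\ \mathbb P\big(\ell\le t\text{ on }Y\big). \tag{6}$$

Inequality (6) has the form of Slepian's inequality, although neither process need be Gaussian. There is no error term, and linear networks attain equality. The proof linearizes one neuron at a time, starting with the last (Appendix A.2).

## 4 Inactivity along the stack

Linearizing only the last block compares consecutive depths. Call a random map $H$ an *isotropic block* if $x\mapsto g\cdot H(x)$ is a symmetric, isotropic, bias-free network, where $g$ is an independent standard Gaussian vector. With Gaussian matrices and a two-slope activation, the maps $Ex$, $\phi(Ax)$ and $x+\sigma B\phi(Ax)$ are isotropic blocks.

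**Theorem 4.1.** *Let $H_0,H_1,\dots$ be independent isotropic blocks of any compatible dimensions. Put $v_0(y)=y$ and $v_{k+1}=H_k\circ v_k$. For every label cost $c$, the sequence*

$$C_k=\mathbb E_g\,c(g\cdot v_k)$$

*is a nonnegative supermartingale.*

This also controls an individual network at all depths simultaneously, since $\mathbb P(\sup_kC_k\ge\lambda)\le C_0/\lambda$.

**Corollary 4.2.** *Fix $n,m\ge1$, $d\ge2$, $\sigma>0$ and a continuous activation $\phi$ in (1).*

*(i) If $\phi$ is a two-slope activation, then $\mathbb E\widehat d_Y$ is nondecreasing in $L$ for every $Y\subset\mathbb R^d$.*

*(ii) Otherwise, there are two linearly independent inputs for which the first block strictly decreases $\mathbb E\widehat d_Y$.*

Thus GELU and SELU do not have this monotonicity. Part (i) also holds for successive layers of a bias-free Gaussian fully connected ReLU network with arbitrary widths. Appendices A.3 and A.4 give the proofs.

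## 5 Prescribing the silent fraction at fixed width

We now set $\sigma=a/\sqrt L$ and let only the depth grow.

**Theorem 5.1.** *Fix $n\ge2$, $m\ge1$ and $\phi(z)=\max(z,\beta z)$ with $0\le\beta<1$. Let $Y\subset\mathbb R^d\setminus\{0\}$ contain two vectors that are not positive multiples of each other. Suppose that $Y$ is finite or that $d<n$. Then*

$$D_Y(a)=\lim_{L\to\infty}\mathbb E\,\widehat d_Y$$

*exists for every $a\ge0$ and does not depend on $m$. It is continuous and strictly increasing, with*

$$D_Y(0)=\mathbb P(g\cdot y\le0\text{ for all }y\in Y),\qquad \lim_{a\to\infty}D_Y(a)=\tfrac12 .$$

*Every target between these endpoints is therefore attained by exactly one $a>0$.*

A finite $Y$ may have far more points than the width. When $d<n$, we may take $Y=\mathbb R^d\setminus\{0\}$. The theorem then calibrates the features that are zero on every possible input, and all targets in $(0,1/2)$ are available. As in the one-input result of Anonymous (2027, Proposition B.1), the calibrated quantity at fixed width is an expectation.

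In the depth limit, state directions follow a stochastic flow $\Gamma_t$ of homeomorphisms of $\mathbb S=\mathbb S^{n-1}$, observed at time $t=a^2$ (Appendix B). Theorem 4.1 gives monotonicity. Strictness and the upper endpoint require control of infinitely many trajectories at once.

**Proposition 5.2.** *There is a uniformly distributed random point $\xi\in\mathbb S$ such that, almost surely, $\operatorname{diam}\Gamma_t(K)\to0$ for every compact $K\subset\mathbb S\setminus\{\xi\}$.*

The proof uses the comparison in both directions of time. Forward in time, it shows that small caps usually collapse. Backward in time, it applies to the stationary set of exceptional directions and forces that set to be one point (Appendix C).

## 6 Consequences for random classifiers

**Class balance.** Applying Theorem 4.1 to the entropy cost in Table 1 gives the following.

**Corollary 6.1.** *For any stack of independent isotropic blocks with a Gaussian readout, and any input law, the expected entropy of the label proportions is nonincreasing in depth.*

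Mingard et al. (2019) prove that ReLU layers strengthen this bias at infinite width, and study finite widths numerically. The corollary holds at every width.

**Robustness.** Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $\pi_f(y,r)$ be the probability that the label of $f$ is not constant on $\{y':\|y'-y\|\le r\}$.

**Corollary 6.2.** *Every symmetric, isotropic, bias-free network satisfies*

$$\pi_f(y,r)\le\mathbb P\big(|g\cdot y|\le r\|g\|_*\big)\qquad(r>0), \tag{7}$$

*and a Gaussian linear classifier attains equality. For a stack of independent isotropic blocks with a Gaussian readout, $\pi_f(y,r)$ is nonincreasing in depth. For the $\ell^1$ norm and $r<\|y\|_2$,*

$$\pi_f(y,r)\le\frac{2r}{\|y\|_2-r}\sqrt{\frac{\log(2d)}{\pi}}. \tag{8}$$

At failure probability $\delta$, this gives a radius of order $\delta\|y\|_2/\sqrt{\log d}$. De Palma et al. (2021) obtain order $\delta\|y\|_2/(\log d)^{3/2}$ at infinite width, for a class that also includes biases and convolutions.

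**Learnability.** The next result permits biases.

**Corollary 6.3.** *Let $f$ be a symmetric isotropic network on $\mathbb R^d$, $d\ge2$, with label function $\lambda_f$. For every $k\ge0$ there is a random polynomial $P$ of degree at most $k$ such that, for every unit vector $u$,*

$$\mathbb E\big(\lambda_f(u)-P(u)\big)^2\le\frac2{\sqrt{k+1}}. \tag{9}$$

*If $V=\mathbb Ef(u)^2$ is finite, there is also such a polynomial $Q$ with*

$$\mathbb E\big(f(u)-Q(u)\big)^2\le\frac V{k+1}. \tag{10}$$

*For any input law on the unit sphere chosen independently of the weights, polynomial regression learns $\lambda_f$ to expected classification error $\varepsilon$ with $d^{O(\varepsilon^{-2})}$ samples and arithmetic operations.*

For sufficiently wide Gaussian networks of depth $i$ with Lipschitz activations, Daniely et al. (2023, Theorem 1.1) bound the mean approximation error by $O(k^{-1/2^{i-1}})$ at degree $k^{i-1}$. For ReLU, (10) gives $O(k^{-1/2})$ at degree $k$, with no condition on width or depth. Appendix D proves both corollaries.

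## 7 Related work

**Inactive units.** Lu et al. (2020) and Rister & Rubin (2021) bound the probability that a random ReLU network dies. Bartlett et al. (2021) show that certain very deep and wide networks have a constant sign. The inverse problem and the architecture (1) come from Anonymous (2027). Theorem 5.1 is a fixed-width counterpart of its Theorem 4.2(ii) that requires neither finitely many inputs nor a nonsingular Gram matrix.

**Comparison inequalities and sign symmetry.** Slepian (1962) compares Gaussian orthant probabilities, and Müller & Scarsini (2000) treat the supermodular order. Averaging one sign at a time is the method behind the contraction principle for Rademacher suprema (Ledoux & Talagrand, 1991, Theorem 4.12), the closest precedent for our proof. Hanin & Nica (2020) use sign symmetry to replace ReLU gates by independent coins at one input, so the marginal identity in Theorem 3.1 is essentially known. Li et al. (2021) use randomly flipped rectifiers in residual networks. Our addition is the max–min identity, which orders the joint law over all inputs. The passage from noise stability to learning follows Klivans et al. (2004).

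**Depth limits and synchronization.** Fixed-width diffusion limits are developed by Peluchetti & Favaro (2020) and Hayou (2023). A single repelling point is known for conformal stochastic flows on the sphere (Baxendale, 1986). Cranston et al. (2016) prove weak synchronization for isotropic flows, and Engel & Shalova (2026) study synchronization under random quadratic forms. Silence on a continuum requires the uniform statement in Proposition 5.2.

## 8 Conclusion

A symmetric ReLU network has the one-input laws of a random affine function and at least as much positive dependence across inputs. This orders silence, label entropy and robustness in depth without a wide-network approximation. It also yields a unique scale inverse at fixed width.

Uniqueness in $a$ is proved in the depth limit with a Gaussian embedding. At finite depth we prove monotonicity in $L$, and monotonicity in $a$ remains open. For positive inputs fed directly into the stack, (6) applies, but we do not prove a unique joint inverse at fixed width. The results concern random weights and do not cover convolutional weight sharing.

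## A The comparison in finite networks

### A.1 The costs in Table 1

Put $U=\{p>0\}$ and $U'=\{q>0\}$. The positive sets of $p\vee q$ and $p\wedge q$ are $U\cup U'$ and $U\cap U'$.

If $U\cup U'$ meets $Y$, at least one of the two sets does. If $U\cap U'$ meets $Y$, both do. Hence $\mathbf 1\{U\cap Y\ne\varnothing\}$ is submodular. Taking complements, so is $\mathbf 1\{Y\not\subset U\}$. For nonempty $Y$, their sum minus one is the second cost.

The numbers $\mu(U\cap U')$ and $\mu(U\cup U')$ have the same sum as $\mu(U)$ and $\mu(U')$, and enclose them. Concavity of $\mathsf h$ gives (4) for the third cost.

For the fourth, expand the square. The terms involving one input contribute equally to both sides of (4). The product $p(y)p(y')$ satisfies the reverse inequality, by the rearrangement inequality for two pairs.

### A.2 Proof of Theorem 3.1

Let $f_j$ be the network in which neurons $1,\dots,j$ keep their activations and each neuron $i>j$ uses $z\mapsto s_iz$. Then $f_M=f$ and $f_0=\ell$. It suffices to prove $\mathbb Ec(f_j)\le\mathbb Ec(f_{j-1})$.

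Every neuron after $j$ is linear in both networks. Therefore

$$f_j(y)=r(y)+\gamma\,\phi_j(z_j(y)),\qquad f_{j-1}(y)=r(y)+\gamma\,s_jz_j(y).$$

Here $r$ is the output when neuron $j$ is deleted. The number $\gamma$ is the sum, over paths from $j$ to the output, of the products of edge weights and intermediate slopes. It does not depend on $y$. None of $r,\gamma,z_j$ depends on $s_j$.

The map $T_j$ fixes $r$ and negates $z_j$. It also negates $\gamma$, because each path has exactly one edge leaving $j$. It thus sends $f_j$ to

$$\widetilde f_j=r-\gamma\,\phi_j(-z_j),$$

which has the same law as $f_j$.

Let $\alpha,\beta$ be the slopes of $\phi_j$, and put $p=r+\gamma\alpha z_j$ and $q=r+\gamma\beta z_j$. Where $z_j\ge0$, we have $(f_j,\widetilde f_j)=(p,q)$. Where $z_j<0$, we have $(f_j,\widetilde f_j)=(q,p)$. Moreover,

$$f_j-\widetilde f_j=\gamma(\alpha-\beta)|z_j|$$

is either nonnegative everywhere or nonpositive everywhere. As unordered pairs of functions, it follows that

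$$\{f_j,\widetilde f_j\}=\{p\vee q,\ p\wedge q\}. \tag{11}$$

Using (4), and then averaging over the independent coin $s_j$, gives

$$2\,\mathbb Ec(f_j)=\mathbb E[c(p\vee q)+c(p\wedge q)]\le\mathbb E[c(p)+c(q)]=2\,\mathbb Ec(f_{j-1}).$$

This proves (5).

For a Borel set $I\subset\mathbb R$, both $\mathbf 1\{p(y)\in I\}$ and $\mathbf 1\{p(y)\notin I\}$ are costs, so the marginal laws agree. The cost $\mathbf 1\{p(y)>t(y)\text{ for some }y\in Y\}$ gives (6). ∎

### A.3 Proof of Theorem 4.1

Condition on $H_0,\dots,H_{k-1}$. The functional $c'(p)=c(p\circ v_k)$ is a label cost, because composition with $v_k$ commutes with $\vee$ and $\wedge$.

The linear model of $g\cdot H_k$ is $x\mapsto w\cdot x$, since the block is bias-free. Isotropy makes the law of $w$ rotation invariant. If $w=0$, the cost is zero. Given $w\ne0$, its direction is uniform, and the cost depends only on this direction. Theorem 3.1 yields

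$$\mathbb E[C_{k+1}\mid H_0,\dots,H_{k-1}]\le\mathbb P(w\ne0)\,C_k\le C_k.\qquad∎$$

We also check the three examples. The function $g\cdot Ex$ has no neurons and a rotation-invariant weight vector. For $g\cdot\phi(Ax)$, the map $T_j$ negates $g_j$ and row $j$ of $A$, and isotropy follows from $AO\overset d=A$ for orthogonal $O$. For $g\cdot x+\sigma(B^{\mathsf T}g)\cdot\phi(Ax)$, symmetry was checked in Section 2. The law-preserving substitution $(g,A,B)\mapsto(Og,AO^{\mathsf T},OB)$ rotates all input weights and fixes $B^{\mathsf T}g$, proving isotropy.

### A.4 Proof of Corollary 4.2

The substitution $(E,A_k,B_k)\mapsto(OE,A_kO^{\mathsf T},OB_k)$ preserves the weight law and replaces $x_L$ by $Ox_L$. Hence

$$\mathbb E\widehat d_Y=\mathbb P\big(g\cdot x_L(y)\le0\text{ for all }y\in Y\big). \tag{12}$$

Part (i) follows from Theorem 4.1 with the first cost in Table 1. In a fully connected network, a row of the next weight matrix plays the role of $g$.

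For (ii), $\phi$ is not positively homogeneous, so $\phi(\lambda z)\ne\lambda\phi(z)$ for some $z$ and $\lambda>0$. Take $Y=\{y,\lambda y\}$ with $y\ne0$. At depth zero, the silence probability is $1/2$.

Write $x=Ey$, let $x^{(1)}$ be its first coordinate, and let $b$ be the first row of $\sigma B_0$. After one block, the first state coordinates on the two inputs have the signs of

$$Z=x^{(1)}+b\cdot\phi(A_0x),\qquad Z'=x^{(1)}+b\cdot\phi(\lambda A_0x)/\lambda .$$

Conditioning on $x,A_0$ shows that both are nonzero almost surely. Negating $(x,A_0,b)$ negates both. The silence probability is therefore $\frac12(1-\mathbb P(ZZ'<0))$.

Choose $b$ so that $-b\cdot\phi(z\mathbf 1)$ and $-b\cdot\phi(\lambda z\mathbf 1)/\lambda$ differ. Choose $x^{(1)}\ne0$ strictly between them, and then $A_0$ with $A_0x=z\mathbf 1$. This shows that the open set $\{ZZ'<0\}$ is nonempty, so it has positive Gaussian measure.

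The silence probability has thus strictly decreased. At both depths it is continuous in the input pair, since the relevant coordinates are almost surely nonzero. The decrease persists after a small perturbation makes the inputs linearly independent. ∎

## B The flow of directions

Assume the hypotheses of Theorem 5.1 on $n,m,\phi$. From here on, $|\cdot|$ is the Euclidean norm.

### B.1 Construction

Let $\omega$ be uniform on $\mathbb S$. Let $\eta_0=1,\eta_1,\dots$ be a real orthonormal basis of spherical harmonics, and define

$$\psi_j(x)=\mathbb E[\phi(\omega\cdot x)\,\eta_j(\omega)].$$

The Funk–Hecke formula gives $\psi_j(x)=\lambda_{\deg\eta_j}|x|\,\eta_j(x/|x|)$. Each $\psi_j$ is thus smooth away from zero and positively homogeneous of degree one. In particular, $\psi_0(x)=\lambda_0|x|$ with $\lambda_0=(1-\beta)\mathbb E(\omega_1)_+>0$. Parseval's identity gives

$$\sum_j\psi_j(x)\psi_j(x')=\mathbb E[\phi(\omega\cdot x)\phi(\omega\cdot x')]=:\kappa(x,x'),\qquad\sum_j(\psi_j(x)-\psi_j(x'))^2\le|x-x'|^2. \tag{13}$$

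With independent $n$-dimensional Brownian motions $W^j$, consider

$$dX_t=\sum_j\psi_j(X_t)\,dW^j_t. \tag{14}$$

The coefficients are globally Lipschitz by (13). Such an equation generates a continuous flow $X_{s,t}$ of homeomorphisms of $\mathbb R^n$, with independent stationary increments (Kunita, 1990, Section 4.5).

By uniqueness, the flow fixes zero and commutes with positive dilations. It therefore induces homeomorphisms $\Gamma_{s,t}(u)=X_{s,t}(u)/|X_{s,t}(u)|$ of $\mathbb S$. Write $X_t=X_{0,t}$ and $\Gamma_t=\Gamma_{0,t}$. Since $\kappa$ is rotation invariant, conjugating the flow by a rotation preserves its law.

Let $\mathcal G$ consist of the maps of $\mathbb S$ induced at time one by the equations

$$\dot x=\sum_j\psi_j(x)\,u_j(s), \tag{15}$$

with finitely many piecewise constant controls $u_j:[0,1]\to\mathbb R^n$.

### B.2 Convergence, reversal and support

**Lemma B.1.**

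*(a) Let $F_L$ be the composition of the $L$ residual blocks with $\sigma=a/\sqrt L$. Then $F_L\to X_{a^2}$ in law in $C(\mathbb S;\mathbb R^n)$.*

*(b) For each $t$, the maps $\Gamma_t^{-1}$ and $\Gamma_t$ have the same law.*

*(c) For each $t$, almost surely $\Gamma_t$ lies in the uniform closure of $\mathcal G$.*

*(d) For $G\in\mathcal G$ and $\varepsilon>0$, we have $\mathbb P(\|\Gamma_t-G\|_\infty<\varepsilon)>0$ for all sufficiently small $t>0$.*

*Proof.* Each family of stochastic equations below has coefficients that vanish at zero and have a common Lipschitz bound. For every $p\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give

$$\mathbb E|X_t(x)-X_t(x')|^p\le C_p|x-x'|^p, \tag{16}$$

uniformly over the family and over bounded times. By Kolmogorov's tightness criterion, convergence at finitely many starting points then implies convergence in $C(\mathbb S;\mathbb R^n)$, in law or in probability as appropriate.

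(a) For finitely many starting points, the block increments are conditionally centered. Their conditional cross-covariances are exactly $(a^2/L)\kappa(x,x')I_n$, and their fourth moments are $O(L^{-2})$ on bounded sets. Markov chains with convergent rescaled drift and covariance and negligible large jumps converge to the solution of the limiting martingale problem, provided it is well posed (Stroock & Varadhan, 1979, Theorem 11.2.3). Here well-posedness follows from (13).

The chains also satisfy (16). Their differences are martingales, and

$$|B\phi(Ax)-B\phi(Ax')|\le\|B\|\|A\|\,|x-x'|,$$

so the discrete Burkholder and Gronwall inequalities apply. This proves (a).

(b) and (c). Let $X^r$ solve (14) using only harmonics of degree at most $r$. The addition formula gives

$$\sum_{\deg\eta_j\le r}\psi_j(x)^2=c_r|x|^2,\qquad c_r\uparrow c_\infty<\infty.$$

The omitted coefficients have squared sum $(c_\infty-c_r)|x|^2$. Gronwall's inequality and (16) give $X^r_t\to X_t$ in probability, uniformly on $\mathbb S$.

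The Itô–Stratonovich correction for the truncated equation is

$$\tfrac12\sum_j\psi_j\nabla\psi_j=\tfrac14\nabla(c_r|x|^2)=\tfrac12c_rx .$$

By homogeneity, $Z^r_t=e^{c_rt/2}X^r_t$ solves the driftless equation $dZ=\sum_j\psi_j(Z)\circ dW^j$.

The Wong–Zakai theorem states that, for finitely many smooth vector fields on a compact manifold, the flows driven by polygonal interpolations of the noise converge to the Stratonovich flow. The convergence is in probability, uniformly in space and on bounded time intervals (Kunita, 1990, Section 5.7). Our fields descend to the compact quotient of $\mathbb R^n\setminus\{0\}$ by $x\sim2x$. The theorem applies there, and uniform convergence of paths lifts back.

Each polygonal flow induces a map in $\mathcal G$. Since $X_t$ has no zero on $\mathbb S$, taking the two limits proves (c).

On a uniform partition of $[0,t]$, the inverse of the polygonal flow is the polygonal flow driven by $\widetilde W_s=W_{t-s}-W_t$. This is again a family of independent Brownian motions. Refine the partition, and then let $r\to\infty$. We obtain $\widetilde\Gamma_t\circ\Gamma_t=\mathrm{id}$, where $\widetilde\Gamma$ is driven by $\widetilde W$. This proves (b).

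(d) Let $u_j$ be controls generating $G$. Shift $W^j_s$ by $\int_0^{s/t}u_j(v)\,dv$ for $0\le s\le t$. By the Cameron–Martin theorem, the shifted noise has an equivalent law. After rescaling time to $[0,1]$, its flow solves

$$dX=\sum_j\psi_j(X)u_j(s)\,ds+\sqrt t\sum_j\psi_j(X)\,dW^j_s$$

with new standard Brownian motions. As $t\downarrow0$, Gronwall's inequality and (16) give uniform convergence in probability to the flow of (15). The event in (d) thus has positive probability under the shifted law for all small $t$. By equivalence, it has positive probability under the original law. ∎

## C Strict growth of the silent fraction

### C.1 The probability of splitting a set

For a nonempty compact $K\subset\mathbb S$, put

$$\chi(K)=\mathbb P_g\Big(\min_{u\in K}g\cdot u<0<\max_{u\in K}g\cdot u\Big).$$

The set of $g$ with $\max_Kg\cdot u=0$ is the boundary of a convex cone, so it has measure zero. Consequently $\chi$ is continuous in the Hausdorff metric, and

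$$\mathbb P_g(g\cdot u\le0\text{ on }K)=\tfrac12(1-\chi(K)). \tag{17}$$

We use four further elementary facts:

- $\chi$ is monotone under inclusion.
- $\chi(K)\ge\operatorname{diam}(K)/\pi$ for the geodesic diameter, by considering two points.
- $\chi(K)\to0$ as $\operatorname{diam}K\to0$, by continuity and rotation invariance.
- If $\chi(K)<1$, then $K$ lies in a closed hemisphere, by (17).

Write $P_t\chi(K)=\mathbb E\chi(\Gamma_tK)$. By bounded convergence, this is continuous in both $t$ and $K$.

**Lemma C.1.** *For every nonempty compact $K\subset\mathbb S$:*

*(a) $\chi(\Gamma_tK)$ is a bounded continuous supermartingale.*

*(b) If $K\ne\mathbb S$ and $\varepsilon>0$, then $\mathbb P(\chi(\Gamma_tK)<\varepsilon)>0$ for all sufficiently small $t>0$.*

*(c) $\mathbb P(\operatorname{diam}\Gamma_tK\not\to0)\le\chi(K)$.*

*Proof.* (a) Theorem 4.1, applied to the residual blocks alone, gives

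$$\mathbb P(g\cdot F_L\le0\text{ on }K)\ge\mathbb P(g\cdot u\le0\text{ on }K).$$

By (17), the bounded functional $F\mapsto\mathbb P_g(g\cdot F\le0\text{ on }K)$ is continuous at every map without zeros on $\mathbb S$. Lemma B.1(a) therefore gives $P_t\chi\le\chi$. Independence and stationarity of the increments give the supermartingale property.

(b) Choose a unit vector $v$ with $-v\notin K$, and use the single control $u_0=Tv$ in (15). The direction $\theta=x/|x|$ satisfies

$$\frac d{ds}(v\cdot\theta)=\lambda_0T\big(1-(v\cdot\theta)^2\big).$$

As $T\to\infty$, the resulting maps in $\mathcal G$ send $K$ into arbitrarily small caps around $v$. Apply Lemma B.1(d).

(c) By (a), $\chi(\Gamma_tK)$ converges almost surely to some $\chi_\infty$. Fix $\varepsilon>0$. By (b) and rotation invariance, there are $\tau,q>0$ such that $\mathbb P(\chi(\Gamma_\tau H)<\varepsilon)\ge q$ for every closed hemisphere $H$.

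On $\{\chi_\infty<1\}$, the set $\Gamma_{j\tau}K$ lies in a hemisphere for all large $j$. At each such step, the conditional probability that the next value of $\chi$ is below $\varepsilon$ is at least $q$. The conditional Borel–Cantelli lemma gives $\chi_\infty\le\varepsilon$ almost surely on this event.

Hence $\chi_\infty\in\{0,1\}$, and $\mathbb P(\chi_\infty\ne0)=\mathbb E\chi_\infty\le\chi(K)$. ∎

### C.2 Proof of Proposition 5.2

Let $J_s$ be the set of points with no neighborhood $U$ satisfying $\operatorname{diam}\Gamma_{s,t}U\to0$ as $t\to\infty$. Using a countable base of caps shows that $J_s$ is a measurable random compact set. It depends only on the noise after time $s$, and its law does not depend on $s$. Since the flow consists of homeomorphisms,

$$J_0=\Gamma_s^{-1}J_s. \tag{18}$$

A connected compact set disjoint from $J_0$ collapses. Indeed, it is covered by finitely many collapsing open sets, and the diameter of its image is at most the sum of the diameters of their images.

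The sphere itself does not collapse, so $J_0\ne\varnothing$. Applying Lemma C.1(c) to shrinking caps around a fixed point $u$ gives $\mathbb P(u\in J_0)=0$. Thus $J_0\ne\mathbb S$ almost surely.

Let $\Gamma'$ be an independent copy of the flow. By (18), independence of $J_s$ and $\Gamma_s$, and Lemma B.1(b), the set $\Gamma'_sJ_0$ has the law of $J_0$. Put

$$U=\chi(J_0),\qquad U'=\chi(\Gamma'_sJ_0).$$

These variables have the same law, and Lemma C.1(a) gives $\mathbb E[U'\mid J_0]\le U$. Equality of their means forces $\mathbb E[U'\mid J_0]=U$. Hence

$$\mathbb E(U'-U)^2=\mathbb EU'^2-\mathbb EU^2=0.$$

For almost every value $J$ of $J_0$, we therefore have $\chi(\Gamma'_sJ)=\chi(J)$ almost surely, for every rational $s>0$. Since $J\ne\mathbb S$, Lemma C.1(b) forces $\chi(J)<\varepsilon$ for every $\varepsilon>0$. Thus $J_0$ is a single point $\xi$. Its law is uniform by rotation invariance.

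Any compact set avoiding $\xi$ lies in a closed cap avoiding $\xi$. That cap is connected, so it collapses. ∎

### C.3 Strictness

Let $\mathcal K$ be the family of nonempty compact sets with $\chi(K)>0$ and $P_t\chi(K)\to0$. By Proposition 5.2, it contains every compact set of measure zero with at least two points.

If $K\in\mathcal K$, then $\Gamma_tK\in\mathcal K$ almost surely. It has two points because $\Gamma_t$ is injective. Also, $P_s\chi(\Gamma_tK)$ is nonincreasing in $s$, and its mean $P_{t+s}\chi(K)$ tends to zero.

**Lemma C.2.** *For $K\in\mathcal K$, the function $t\mapsto P_t\chi(K)$ is strictly decreasing.*

*Proof.* By the preceding invariance and the Markov property, it suffices to prove $P_{2\tau}\chi(K)<\chi(K)$ for all $\tau>0$ and $K\in\mathcal K$. Suppose equality holds. Then $P_s\chi(K)$ is constant for $0\le s\le2\tau$.

The function $h=\chi-P_\tau\chi$ is nonnegative and continuous in the Hausdorff metric. For $s\le\tau$,

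$$\mathbb Eh(\Gamma_sK)=P_s\chi(K)-P_{s+\tau}\chi(K)=0 .$$

If $h(GK)>0$ for some $G\in\mathcal G$, Lemma B.1(d) would make this expectation positive for small $s$. So $h(GK)=0$ for every $G\in\mathcal G$.

Lemma B.1(c) now gives $h(\Gamma_tK)=0$ almost surely for every $t$. Hence $P_{t+\tau}\chi(K)=P_t\chi(K)$ for all $t$, and

$$\chi(K)=\lim_{j\to\infty}P_{j\tau}\chi(K)=0 .$$

This contradicts $K\in\mathcal K$. ∎

### C.4 Proof of Theorem 5.1

Let $K_E$ be the closure of $\{Ey/|Ey|:y\in Y\}$. If $d<n$, then $E$ is almost surely injective and $K_E$ lies in a proper subspace. If $Y$ is finite, then $K_E$ is almost surely well defined and finite. In either case it has measure zero. It has at least two points almost surely, because $n\ge2$. Thus $K_E\in\mathcal K$.

By homogeneity and continuity, $g\cdot x_L\le0$ on $Y$ exactly when $g\cdot F_L\le0$ on $K_E$. Condition on $E$ and use (12), (17) and Lemma B.1(a). Bounded convergence gives

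$$D_Y(a)=\tfrac12\big(1-\mathbb E\,P_{a^2}\chi(K_E)\big).$$

This expression is continuous in $a$ and does not involve $m$. It is strictly increasing by Lemma C.2, and tends to $1/2$ because $K_E\in\mathcal K$. At $a=0$, each coordinate is a Gaussian linear function of $y$, which gives the stated lower endpoint. ∎

## D Robustness and polynomial approximation

### D.1 Proof of Corollary 6.2

Apply Theorem 3.1 to the second cost in Table 1, with $Y$ the closed ball. The linear model is $y'\mapsto w\cdot y'$, where $w$ has a rotation-invariant law. Its label changes on the ball only if $w\ne0$ and $|w\cdot y|\le r\|w\|_*$. For Gaussian $w$, the converse holds up to a null set. This proves (7) and its equality case. Theorem 4.1 gives monotonicity in depth.

For (8), write $g=Ty/|y|+g^\perp$, where $T$ is standard normal and independent of $g^\perp$. Since $\|g\|_\infty\le|T|+\|g^\perp\|_\infty$, the event in (7) implies

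$$|T|\le\frac{r\|g^\perp\|_\infty}{|y|-r}.$$

Now use $\mathbb P(|T|\le s)\le\sqrt{2/\pi}\,s$ and $\mathbb E\|g^\perp\|_\infty\le\sqrt{2\log(2d)}$. ∎

### D.2 Proof of Corollary 6.3

**Two-input bounds.** Let $u,u'$ be unit vectors at angle $\theta$. The law of $\ell$ is rotation invariant, so we may rotate the pair uniformly along a great circle through it. The label of an affine function changes at most twice on that circle. The rotated arc contains a given point with probability $\theta/(2\pi)$. Theorem 3.1 therefore gives

$$\mathbb P(\lambda_f(u)\ne\lambda_f(u'))\le\theta/\pi. \tag{19}$$

The marginal identity gives $\mathbb E\ell(u)^2=V$. Since $w\cdot u=(\ell(u)-\ell(-u))/2$, we have $\mathbb E(w\cdot u)^2\le V$. The fourth cost in Table 1 and isotropy give $\mathbb E(f(u)-f(u'))^2\le V|u-u'|^2$. Equivalently,

$$\mathbb E[f(u)f(u')]\ge V\,u\cdot u'. \tag{20}$$

**Hermite tails.** Extend a function $h$ on the sphere by $\bar h(x)=\varrho(|x|)\,h(x/|x|)$. For $h=\lambda_f$ take $\varrho=1$. For $h=f$ take $\varrho(s)=s/\sqrt d$.

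Let $e_j$ be the expected squared Gaussian $L^2$ norm of the degree-$j$ Hermite component of $\bar h$. For standard Gaussian vectors $G,G'$ with correlation $\rho\in[0,1)$,

$$\tfrac12\mathbb E\big(\bar h(G)-\bar h(G')\big)^2=\sum_j(1-\rho^j)e_j. \tag{21}$$

For $h=f$, (20) bounds the left side by $V\,\mathbb E|G-G'|^2/(2d)=V(1-\rho)$. Divide by $1-\rho$ and let $\rho\uparrow1$. This gives $\sum_jje_j\le V$, and hence $\sum_{j>k}e_j\le V/(k+1)$.

For $h=\lambda_f$, the mean angle between $G$ and $G'$ is $\arccos\rho$. To see this, compute the probability that an independent Gaussian hyperplane separates them by conditioning in either order. Thus (19) bounds (21) by

$$\frac2\pi\arccos\rho\le\sqrt{1-\rho}.$$

Taking $\rho=1-1/(k+1)$ gives

$$\sum_{j>k}e_j\le\frac1{(1-e^{-1})\sqrt{k+1}}\le\frac2{\sqrt{k+1}}.$$

**Return to the sphere.** Let $\bar p$ be the Hermite projection of $\bar h$ onto degrees at most $k$. With $R=|G|$, define

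$$p(u)=\mathbb E_R[\varrho(R)\,\bar p(Ru)].$$

This is a polynomial of degree at most $k$. Since $\mathbb E\varrho(R)^2=1$,

$$h(u)-p(u)=\mathbb E_R\big[\varrho(R)(\bar h-\bar p)(Ru)\big].$$

By Cauchy–Schwarz, the mean squared error over the weights and a uniform $u$ is at most $\sum_{j>k}e_j$. The construction commutes with rotations and the law of $h$ is rotation invariant. The error therefore has the same expectation at every $u$. This proves (9) and (10).

**Learning.** Given $S$ independent labeled samples, fit a degree-$k$ polynomial $\widehat P$ by least squares and predict its sign. The empirical classification error is at most the empirical squared error of $\widehat P$. This is at most the empirical squared error of $P$, whose expectation is bounded by (9).

Signs of degree-$k$ polynomials have VC dimension at most $(d+1)^k$. The VC inequality bounds the expected test error by

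$$\frac2{\sqrt{k+1}}+C\sqrt{\frac{(d+1)^k}S},$$

with a universal constant $C$. Taking $k=\lceil16/\varepsilon^2\rceil$ and $S=\lceil4C^2(d+1)^k/\varepsilon^2\rceil$ makes this at most $\varepsilon$. The regression takes time polynomial in $S$ and $(d+1)^k$. ∎
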